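# Exact synchronization conditions for max-plus gait models with unequal legs and with anchored gait switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus linear systems can schedule the lift off and touchdown events of a legged robot. Lopes et al. proved that, for one fixed gait and identical legs, an inequality between the timing parameters guarantees a unique max-plus eigenvector, reached in two steps. In this paper we obtain necessary and sufficient conditions in two more general settings. For a fixed gait in which each leg has its own positive swing and stance times and its own double stance time, we give the eigenvalue, a basis of the eigenspace, and the coupling time in closed form. We then let the gait and the times change at every step. Here the times must respect nominal bounds, and the schedule must be *anchored*: a slowest leg of the last group stays in the last group at the next step. For $n$ legs and gaits with at least $m$ groups, we determine exactly the largest eigenspace dimension of such a periodic schedule. This yields a sharp threshold on the stance time. Up to the threshold, every such schedule forgets its initial touchdown times, apart from a common shift, within four steps. Above it, some schedule of period two retains a disturbance forever. For $n\ge m+2$ the threshold is about half of the one for a fixed gait.

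## I. Introduction

Cyclic processes that wait for one another occur in production lines, railway networks, and walking machines. When their order is prescribed, their event times obey linear equations in the max-plus algebra [1]. A walking robot is of particular interest because its controller changes this order whenever it selects another gait.

Lopes, Kersbergen, De Schutter, van den Boom, and Babuška [2] describe a gait by $m$ groups of legs that swing in turn. All legs share a swing time $\tau_f>0$, a stance time $\tau_g>0$, and a double stance time $\tau_\Delta\ge0$. Put $\tau_\gamma=\tau_f+\tau_g$ and $\tau_\delta=\tau_f+\tau_\Delta$. Their main theorem states that if $\tau_\gamma\le m\tau_\delta$, then the system matrix has a unique eigenvalue and, up to scaling, a unique eigenvector. Under the same condition they show that the coupling time is two. They also record, without proof, that the critical graph splits when the condition fails. Individual transitions between gaits are designed and optimized in [3], [4].

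The theorem of [2] concerns powers of one matrix, so it does not cover a robot that keeps switching. For products of different max-plus matrices, loss of memory corresponds to rank one [5]. Shue et al. [6] and Kennedy-Cochran-Patrick et al. [7], [8] give conditions under which long products have low rank, and [7] names gait switching as a motivation. These results require the factors to share their precedence graph and their critical graph, which the matrices of different gaits generally do not. To our knowledge, no exact condition was known for unequal legs or for persistent switching.

This paper makes two contributions. First, for a fixed gait with leg-dependent times, assuming only that swing and stance times are positive, we find all eigenvectors and the exact coupling time (Theorems 2 and 3). The theorem of [2] is a special case.

Second, we consider anchored schedules of gaits with $n$ legs and at least $m$ groups. Swing and double stance times are at least $\tau_f$ and $\tau_\Delta$, stance times are at most $\tau_g$, and $\tau_\delta>0$. If $s=m+1-\lceil\tau_\gamma/\tau_\delta\rceil\ge1$, the largest eigenspace dimension of such a periodic schedule is exactly

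$$
\max\left\{1,\ \min\left\{\left\lfloor\frac{m-1}{s}\right\rfloor,\left\lfloor\frac{n-1}{s+1}\right\rfloor\right\}\right\}
$$

(Theorem 4). When this number is one, all these schedules, periodic or not, lose their memory within four steps (Theorem 5). For $n\ge m+2$ this happens exactly when $\tau_\gamma\le(\lfloor m/2\rfloor+1)\tau_\delta$. An example shows that anchoring cannot be omitted.

Section II gives the model and Section III the max-plus background. Section IV treats a fixed gait and Section V treats switching.

## II. Modeling legged locomotion

Let $n\ge2$. As in [2], a *gait* $\ell_1\prec\dots\prec\ell_m$ is an ordered partition of the legs $\{1,\dots,n\}$ into nonempty groups. We write $\pi(i)$ for the index of the group of leg $i$. We give each leg its own swing time $f_i$, stance time $g_i$, and double stance time $h_i\in\mathbb R$. A gait together with these times is a *mode*. The following assumption holds throughout.

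**Assumption A1.** $f_i>0$ and $g_i>0$ for all $i$.

Let $l_i(k)$ and $t_i(k)$ be the lift off and touchdown times of leg $i$ in step $k$, and put

$$
y_0(k)=\max_{i\in\ell_m}t_i(k-1),\qquad y_a(k)=\max_{i\in\ell_a}t_i(k)\quad(1\le a\le m).
$$

The dynamics are

$$
\begin{aligned}
t_i(k)&=\max\{l_i(k)+f_i,\ t_i(k-1)\},\\
l_i(k)&=\max\{t_i(k-1)+g_i,\ y_{\pi(i)-1}(k)+h_i,\ l_i(k-1)\}.
\end{aligned}\tag{1}
$$

Solving (1) group by group gives $x(k)=A\otimes x(k-1)$ for the state $x=(t,l)$. For *identical legs*, that is $(f_i,g_i,h_i)=(\tau_f,\tau_g,\tau_\Delta)$ for all $i$, the matrix $A$ is the system matrix of [2]. The second hypothesis of [2] will be invoked only where stated.

**Assumption A2.** $\tau_\gamma\le m\tau_\delta$.

Put $\gamma_i=f_i+g_i$ and $\delta_i=f_i+h_i$. By A1, $t_i(k)=l_i(k)+f_i$ for $k\ge1$. Call a state *physical* if $l\le t$; every state with $k\ge1$ is physical. If $x(k-1)$ is physical, the term $l_i(k-1)$ in (1) is redundant and

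$$
t_i(k)=\max\{t_i(k-1)+\gamma_i,\ y_{\pi(i)-1}(k)+\delta_i\}.\tag{2}
$$

We write the solution of (2) as $t(k)=M\otimes t(k-1)$ and call $M$ the *touchdown matrix*.

An eigenvector of $A$ lies in the image of $A$, so it has the form $(t,t-f)$ and is physical. Hence $(t,t-f)$ is an eigenvector of $A$ exactly when $t$ is an eigenvector of $M$, with the same eigenvalue. The same holds for a product of system matrices and the corresponding product of touchdown matrices, with $f$ taken from the last mode. It therefore suffices to study eigenvectors of touchdown matrices.

## III. Max-plus algebra

We write $\oplus=\max$, $\otimes=+$, and $\varepsilon=-\infty$, and extend these operations to matrices as usual. The identity matrix is $E$, and $B^*=\bigoplus_{p\ge0}B^{\otimes p}$. Formulas without $\oplus$ or $\otimes$ use ordinary arithmetic.

The precedence graph of $B$ has an arc $j\to i$ of weight $B_{ij}$ whenever $B_{ij}\ne\varepsilon$. The matrix is *irreducible* if this graph is strongly connected. The circuits of largest mean weight form the *critical graph*, whose strongly connected components are the *critical components*.

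**Theorem 1** (see [1], Section 3.7). *An irreducible matrix $B$ has a unique eigenvalue $\lambda$, equal to its largest circuit mean, and its eigenvectors are finite. The columns of $((-\lambda)\otimes B)^*$ indexed by one node from each critical component form a basis, that is, a minimal generating set, of the eigenspace.*

The *dimension* of the eigenspace is the number of critical components. It equals one exactly when the eigenvector is unique up to scaling.

The *rank* of $B$ is the least number of outer products $v\otimes w^T$ whose max-plus sum is $B$. If the rank is one, then $B\otimes t$ depends on $t\in\mathbb R^n$ only through a shift common to all coordinates. The rank of a product is at most that of any factor. The next two lemmas are standard; see [9] for a sharper form of the first.

**Lemma 1.** *If $B$ is irreducible, the dimension of its eigenspace is at most the rank of $B^{\otimes p}$, for every $p\ge1$.*

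*Proof.* Normalize the eigenvalue to $0$ and choose one node in each critical component. Let $C=B^{\otimes p'}$, where $p'$ is a multiple of $p$ and of the lengths of critical circuits through these nodes. For distinct chosen nodes, $C_{ii}=C_{jj}=0$ and $C_{ij}+C_{ji}<0$. If one outer product $v\otimes w^T\le C$ attained both diagonal entries, then $C_{ij}+C_{ji}\ge v_i+w_j+v_j+w_i=0$. Thus each chosen node needs its own outer product. ∎

**Lemma 2.** *Let $B_{ij}$ be the largest weight of a path from source $j$ to target $i$ in a finite acyclic graph. If a set of $r$ nodes meets every path from a source to a target, then $B$ has rank at most $r$. Such a set exists if there are no $r+1$ node-disjoint paths of this kind.*

*Proof.* The paths through one given node contribute one outer product. The second statement is Menger's theorem. ∎

## IV. A fixed gait with unequal legs

### A. Structure of the system matrix

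Equation (2) defines a timed event graph whose nodes are the legs. Leg $i$ has a *stance loop* of weight $\gamma_i$ carrying one token. For $j\in\ell_a$ and $i\in\ell_{a+1}$, where $\ell_{m+1}=\ell_1$, there is a *ring arc* $j\to i$ of weight $\delta_i$. It carries one token if $a=m$ and none otherwise.

Let $M_0$ and $M_1$ be the matrices of the arcs with zero and one token, keeping the heavier of two parallel arcs. Then $M_0$ is nilpotent and $M=M_0^*\otimes M_1$. The diagonal of $M$ is finite, as are all rows and columns indexed by $\ell_m$. Consequently $M$, and any product of touchdown matrices, is irreducible.

The $(i,j)$ entry of $W_p=M^{\otimes p}\otimes M_0^*$ is the largest weight of a walk from $j$ to $i$ with exactly $p$ tokens. Let $F$ be the max-plus diagonal matrix with entries $f_i$. By (1), $t(1)=M_0^*\otimes(M_1\otimes t(0)\oplus F\otimes l(0))$, and therefore

$$
A^{\otimes(p+1)}=\begin{bmatrix}E\\F^{\otimes-1}\end{bmatrix}\otimes W_p\otimes\begin{bmatrix}M_1&F\end{bmatrix},\qquad p\ge0.\tag{3}
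$$

Define

$$
\bar\delta_a=\max_{i\in\ell_a}\delta_i,\quad
\Lambda=\sum_{a=1}^m\bar\delta_a,\quad
e_i=\bar\delta_{\pi(i)}-\delta_i,\quad
\psi_i=\sum_{a\le\pi(i)}\bar\delta_a,\quad
\varphi_i=\psi_i-e_i.
$$

A leg with $e_i=0$ is a *pacing leg*; every group has one. Let $\chi_{ij}=1$ if $\pi(i)\le\pi(j)$, and $\chi_{ij}=0$ otherwise. A nonempty walk of ring arcs from $j$ to $i$ with $w$ tokens exists exactly when $w\ge\chi_{ij}$. Its weight is at most

$$
\varphi_i-\psi_j+w\Lambda,\tag{4}
$$

with equality exactly when all its interior nodes are pacing legs.

Now subtract an amount $\mu\ge\Lambda$ for each token. By (4), the largest weight of a possibly empty ring walk from $j$ to $i$ becomes

$$
\Theta^\mu_{ij}=\begin{cases}0,&i=j,\\ \varphi_i-\psi_j-\chi_{ij}(\mu-\Lambda),&i\ne j.\end{cases}
$$

Finally put $\gamma_0=\Lambda$ and $C_0(i,j)=\varphi_i-\psi_j$. For each leg $u$ put

$$
C_u(i,j)=\begin{cases}\Theta^{\gamma_u}_{iu}+\Theta^{\gamma_u}_{uj},&\gamma_u>\Lambda,\\ 0,&\gamma_u\le\Lambda\text{ and }i=j=u,\\ \varepsilon,&\text{otherwise.}\end{cases}
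$$

Expansions of the following type hold for large powers of general matrices [10], [11]. Here the terms are explicit and the expansion is valid from $p=1$.

**Lemma 3.** *For all $p\ge1$, $\ [W_p]_{ij}=\max_{0\le u\le n}\big(p\gamma_u+C_u(i,j)\big)$.*

*Proof.* Consider a walk from $j$ to $i$ with $p$ tokens. If it has no ring arc, then $i=j$ and its weight is $p\gamma_i+C_i(i,i)$. If it has a ring arc and none of its stance loops is heavier than $\Lambda$, then by (4) its weight is at most $p\Lambda+C_0(i,j)$.

Otherwise let its heaviest stance loop be at $u$, so $\gamma_u>\Lambda$. Subtract $\gamma_u$ for each token and cut the walk at $u$. All its stance loops now have nonpositive weight, so the two pieces weigh at most $\Theta^{\gamma_u}_{uj}$ and $\Theta^{\gamma_u}_{iu}$. This proves the upper bound.

Conversely, the term $u=0$ is attained by a ring walk, and the finite terms with $u\ge1$ and $\gamma_u\le\Lambda$ are attained by loops. Let $\gamma_u>\Lambda$, and join optimal ring walks from $j$ to $u$ and from $u$ to $i$. Together they have $w\le2$ tokens. If $w\le p$, inserting $p-w$ loops at $u$ attains the term. Otherwise $p=1$, $w=2$, and $u\notin\{i,j\}$. The term then equals

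$$
\Lambda+C_0(i,j)-e_u-(\gamma_u-\Lambda),
$$

which is smaller than the term $u=0$. ∎

### B. Max-plus eigenstructure of the system matrix

**Theorem 2.** *Under A1, the unique eigenvalue of $A$ and of $M$ is*

$$
\lambda=\max\{\Lambda,\gamma_1,\dots,\gamma_n\}.
$$

*Let $S$ be the set of legs $u$ with $\gamma_u=\lambda$. A basis of the eigenspace of $M$ is as follows.*

1. *If $\lambda=\Lambda$: the vector $\varphi$ and the columns $\Theta^\lambda_{\cdot u}$ for $u\in S$ with $e_u>0$.*
2. *If $\lambda>\Lambda$: the columns $\Theta^\lambda_{\cdot u}$ for $u\in S$.*

*Thus the eigenvector is unique up to scaling if and only if either $\lambda=\Lambda$ and all legs in $S$ are pacing legs, or $\lambda>\Lambda$ and $|S|=1$.*

*Proof.* Let $H=M_0\oplus(-\lambda)\otimes M_1$, which is irreducible. Since $M_0$ is nilpotent, $H\otimes v=v$ is equivalent to $M\otimes v=\lambda\otimes v$.

In $H$, the stance loop at $u$ has weight $\gamma_u-\lambda$. A ring circuit with $w\ge1$ tokens has weight $w(\Lambda-\lambda)$ minus the sum of $e_i$ over its nodes. So the largest circuit mean of $H$ is $0$. Hence $\lambda$ is an eigenvalue of $M$, and it is the only one by irreducibility.

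The critical circuits of $H$ are the loops at $S$ and, if $\lambda=\Lambda$, the ring circuits through pacing legs. In case 1 the pacing legs form one critical component, and each remaining leg of $S$ forms its own. In case 2 the components are the single legs of $S$.

Stance loops have nonpositive weight in $H$, so $H^*=\Theta^\lambda$. If $\lambda=\Lambda$ and $e_u=0$, column $u$ of this matrix is $\varphi-\psi_u$. Theorem 1 applied to $H$ completes the proof. ∎

### C. Coupling time

The *coupling time* $k_0$ is the least integer such that $A^{\otimes(p+1)}=\lambda\otimes A^{\otimes p}$ for all $p\ge k_0$. Put

$$
C_*(i,j)=\max\{C_u(i,j):0\le u\le n,\ \gamma_u=\lambda\}.
$$

All these numbers are finite.

**Theorem 3.** *Under A1, the matrix $A$ has cyclicity one and*

$$
k_0=1+\max\left\{1,\ \max_{u,i,j}\left\lceil\frac{C_u(i,j)-C_*(i,j)}{\lambda-\gamma_u}\right\rceil\right\},
$$

*where the inner maximum is over $0\le u\le n$ with $\gamma_u<\lambda$ and over the finite entries of $C_u$. If $\lambda=\Lambda$, this reduces to*

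$$
k_0=1+\max\left\{1,\ \max_{u:\,\gamma_u<\Lambda}\left\lceil\frac{e_u}{\Lambda-\gamma_u}\right\rceil\right\}.
$$

*Proof.* The lower right block of (3) determines $W_p$. Hence $A^{\otimes(p+2)}=\lambda\otimes A^{\otimes(p+1)}$ if and only if $W_{p+1}=\lambda\otimes W_p$. This fails for $p=0$, because $W_0$ has an entry $\varepsilon$ and $W_1$ does not. For $p\ge1$, Lemma 3 gives

$$
[W_p]_{ij}-p\lambda=\max\Big\{C_*(i,j),\ \max_{u:\,\gamma_u<\lambda}\big(C_u(i,j)-p(\lambda-\gamma_u)\big)\Big\}.
$$

This sequence decreases strictly until it reaches $C_*(i,j)$, and is constant afterwards. The first formula follows. If $\lambda=\Lambda$ and $\gamma_u<\Lambda$, the only finite entry of $C_u$ is $C_u(u,u)=0$, while $C_*(u,u)=-e_u$. ∎

**Corollary 1.** *For identical legs, the eigenspace has dimension one if A2 holds and dimension $n$ otherwise. In both cases $k_0=2$.*

*Proof.* Here $\Lambda=m\tau_\delta$ and all $e_i$ vanish. The dimensions follow from Theorem 2, and under A2 the second formula of Theorem 3 gives $k_0=2$. If A2 fails, only $u=0$ has $\gamma_u<\lambda$, and

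$$
C_*(i,j)\ge C_j(i,j)=\Theta^\lambda_{ij}\ge C_0(i,j)-(\lambda-\Lambda).
$$

The first formula again gives $k_0=2$. ∎

Unequal legs behave differently. Take the trot $\{1,4\}\prec\{2,3\}$ with $h=0$, $f=(1,2,2,2)$, and $g=(3-\eta,1,1,1)$. Then $\Lambda=4$ and $e_1=1$. For $0<\eta\le1$ the eigenvector is unique, but $k_0=1+\lceil1/\eta\rceil$ is unbounded. For $\eta=0$ the eigenspace has dimension two, although $\gamma_i\le\Lambda$ for every leg.

## V. Gait switching

### A. Anchored schedules

A *schedule* assigns a mode to each step $k\ge1$. We write $m_k$, $\pi_k$, $\delta_i(k)$, $M(k)$, and so on for the data of step $k$. Equation (2) is applied with these data, so switching simply interleaves system matrices, as in [2]. Put

$$
\Pi_N=M(N)\otimes\dots\otimes M(1).
$$

For a physical initial state, $t(N)=\Pi_N\otimes t(0)$. Any other initial state becomes physical after one step. The eigenvalue and eigenspace of a schedule of period $K$ are those of $\Pi_K$.

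From now on fix $1\le m\le n$ and *nominal times* $\tau_f,\tau_g>0$ and $\tau_\Delta$ with $\tau_\delta>0$. Assumption A2 refers to these values.

**Assumption A3.** For all $k$ and $i$: $m_k\ge m$, $f_i(k)\ge\tau_f$, $h_i(k)\ge\tau_\Delta$, and $g_i(k)\le\tau_g$.

In particular, any touchdown may be late by any amount.

**Definition 1.** A schedule is *anchored* if, for every $k$, the last group of step $k$ contains a leg $z_k$ that maximizes $\delta_i(k)$ over this group and also belongs to the last group of step $k+1$. We call $z_k$ the *anchor* of step $k$.

A schedule with a constant last group is anchored, whatever the times. If the legs are identical within each mode, anchoring means that consecutive last groups intersect. This can be arranged without changing the cyclic order of any gait, by rotating its groups until leg $n$ is in the last one.

Define

$$
c=\lceil\tau_\gamma/\tau_\delta\rceil-1\ge0,\qquad s=m-c.
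$$

Then A2 is equivalent to $s\ge1$. For $k\ge2$, the *span* of leg $i$ is

$$
\sigma_i(k)=m_{k-1}-\pi_{k-1}(i)+\pi_k(i).
$$

It counts the group swings from one touchdown of leg $i$ to its next.

**Lemma 4.** *Assume A2 and A3, and let the schedule be anchored. For every $t(0)\in\mathbb R^n$:*

1. *$y_0(k+1)=t_{z_k}(k)=y_{m_k}(k)=\max_it_i(k)$ for $k\ge1$;*
2. *the stance term $t_i(k-1)+\gamma_i(k)$ in (2) is redundant if $k\ge2$ and $\sigma_i(k)>c$.*

*Proof.* By (2) and A3,

$$
y_a(k)\ge y_{a-1}(k)+\tau_\delta,\qquad1\le a\le m_k.\tag{5}
$$

Let leg $i$ be in group $b$ at step $k$. Suppose that, for some integer $\sigma>c$,

$$
y_{b-1}(k)\ge t_i(k-1)+(\sigma-1)\tau_\delta.\tag{6}
$$

Since $\sigma\tau_\delta\ge\tau_\gamma$, we obtain

$$
y_{b-1}(k)+h_i(k)\ge t_i(k-1)+\sigma\tau_\delta-\tau_f\ge t_i(k-1)+g_i(k).
$$

So (6) makes the stance term redundant.

For a leg in the last group, $y_0(k)\ge t_i(k-1)$, and (5) gives (6) with $\sigma=m_k>c$. Every leg of this group therefore lands at $y_{m_k-1}(k)+\delta_i(k)$. Hence $t_{z_k}(k)=y_{m_k}(k)$, which by (5) is the latest touchdown of the step. As $z_k$ is in the last group of step $k+1$, statement 1 follows.

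For $k\ge2$ we now have $y_0(k)=y_{m_{k-1}}(k-1)$. Applying (5) in steps $k-1$ and $k$ gives (6) with $\sigma=\sigma_i(k)$. This proves statement 2. ∎

### B. The precedence graph of a schedule

In this subsection we keep the hypotheses of Lemma 4. As in [6], [7], we represent $\Pi_N$ by paths in a layered graph. Its nodes are the *leg nodes* $t_i(k)$, $0\le k\le N$, and the *junctions* $y_a(k)$, $0\le a<m_k$, $1\le k\le N$. Its arcs are:

- for each leg $i$ in group $a$ at step $k$, an arc $y_{a-1}(k)\to t_i(k)$ of weight $\delta_i(k)$ and, if $a<m_k$, an arc $t_i(k)\to y_a(k)$ of weight $0$;
- for $k\ge2$, the *hand-over arc* $t_{z_{k-1}}(k-1)\to y_0(k)$ of weight $0$;
- for $k\ge2$ and $\sigma_i(k)\le c$, the *stance arc* $t_i(k-1)\to t_i(k)$ of weight $\gamma_i(k)$;
- all arcs from step $0$ to step $1$ prescribed by (2) and the definition of $y_0(1)$.

By Lemma 4, the recursion on this acyclic graph reproduces every trajectory. Thus $[\Pi_N]_{ij}$ is the largest weight of a path from $t_j(0)$ to $t_i(N)$. We call such paths *crossings*. The anchor $z_k$ has span $m_{k+1}>c$ at step $k+1$, so its node in step $k$ can be left only by the hand-over arc.

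In step $k$, a crossing visits one leg from each of some consecutive groups $b_k,\dots,a_k$, together with the junctions $y_{b_k}(k),\dots,y_{a_k-1}(k)$ between them. A hand-over gives $a_k=m_k$ and $b_{k+1}=1$. Hence, if $c\ge1$, every crossing satisfies

$$
(m_k-a_k)+b_{k+1}\le c,\qquad1\le k<N.\tag{7}
$$

Put $q=\lfloor(m-1)/s\rfloor$ and $q'=\lfloor(n-1)/(s+1)\rfloor$.

**Lemma 5.** *Assume A2 and A3, and let the schedule is anchored.*

1. *If $\sigma_i(2)>c$ for all $i$, then $\Pi_N$ has rank one for $N\ge2$. This holds if $c=0$, or if steps $1$ and $2$ use the same gait.*
2. *If $c\ge1$, then $\Pi_N$ has rank at most $q$ for $N\ge q+2$.*
3. *If $c\ge2$, then $\Pi_N$ has rank at most $q'$ for $N\ge(q'+1)(c-1)+3$.*

*Proof.* We apply Lemma 2 in each case.

1\) Every crossing passes through $y_0(2)$.

2\) Put $\beta_k=c-(k-2)s$. Since $q=\lceil c/s\rceil$, we have $1\le\beta_k<m$ for $2\le k\le q+1$, and $\beta_{q+2}\le0$. Suppose a crossing avoids the $q$ junctions $y_{\beta_k}(k)$, $2\le k\le q+1$. By (7), $b_2\le\beta_2$. If $b_k\le\beta_k$, avoiding the junction forces $a_k\le\beta_k$, and (7) gives

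$$
b_{k+1}\le c-m+\beta_k=\beta_{k+1}.
$$

By induction $b_{q+2}\le0$, which is impossible.

3\) Given a crossing, put $\alpha_k=m_k-a_k+1$ if it visits the anchor of step $k$, and $\alpha_k=m_k-a_k$ otherwise. For $k<N$, a visit to the anchor gives $\alpha_k=b_{k+1}=1$. Since $c\ge2$, it follows from (7) that $\alpha_k+b_{k+1}\le c$ for $1\le k<N$. In particular $b_2\le c$ and $\alpha_{N-1}\le c-1$.

The number of leg nodes other than anchors that the crossing visits in steps $2,\dots,N-1$ is therefore

$$
\begin{aligned}
\sum_{k=2}^{N-1}(m_k+1-\alpha_k-b_k)&\ge(N-2)(m+1)-c-(N-3)c-(c-1)\\
&=(N-2)(s+1)-(c-1).
\end{aligned}
$$

There are $(N-2)(n-1)$ such nodes in all. If $r=q'+1$ crossings are node-disjoint, then

$$
(N-2)\big(r(s+1)-(n-1)\big)\le r(c-1).
$$

Since $r(s+1)\ge n$, this forces $N\le r(c-1)+2$. ∎

### C. Max-plus eigenstructure of periodic schedules

The two bounds of Lemma 5 are the only obstructions to a large eigenspace.

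**Lemma 6.** *Assume A2 and let $2\le r\le\min\{q,q'\}$. There is an anchored schedule of period two, with the nominal times and exactly $m$ groups in each gait, whose eigenspace has dimension at least $r$.*

*Proof.* We have $rs\le m-1$ and $r(s+1)\le n-1$. Choose integers $1=\beta_1<\dots<\beta_{r+1}=m$ with all gaps at least $s$, and with exactly

$$
\nu=\max\{0,\ r(s+1)+1-m\}
$$

gaps equal to $s$. To do so, spread the surplus $m-1-rs$ over as many gaps as possible.

For $p=1,\dots,r$, put a leg $u_p$ in group $\beta_p$ and a leg $u_p'$ in group $\beta_p+s$. Put leg $n$ in group $m$, and one further leg in each group that is still empty. This uses $m+\nu\le n$ legs. Put any remaining legs in group $m$. The second gait is obtained by exchanging $u_p$ and $u_p'$ for every $p$. Alternating the two gaits gives a schedule with anchor $n$. In each step, call the member of $\{u_p,u'_p\}$ that is in group $\beta_p$ the $p$-th *leader*.

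Let $\mu=\tau_\gamma+s\tau_\delta$ and $\omega=\mu-m\tau_\delta=\tau_\gamma-c\tau_\delta>0$. Choose any real numbers

$$
\xi_1\le\xi_2\le\dots\le\xi_r\le\xi_1+\omega.\tag{8}
$$

For $1\le a\le m$ let $p(a)$ be the largest $p\le r$ with $\beta_p\le a$, and put

$$
Y_a(k)=k\mu+a\tau_\delta+\xi_{p(a)},\qquad Y_0(k)=Y_m(k-1).
$$

By (8), $Y_a(k)\ge Y_{a-1}(k)+\tau_\delta$, with equality if $a\notin\{\beta_1,\dots,\beta_r\}$. Let the $p$-th leader land at $Y_{\beta_p}(k)$, and let every other leg of group $a$ land at $Y_{a-1}(k)+\tau_\delta$. Then $y_a(k)=Y_a(k)$ for $0\le a\le m$; for $a=0$ this uses leg $n$. We check (2).

The $p$-th leader of step $k$ was in group $\beta_p+s$ in step $k-1$, and was not a leader there. Its stance term is

$$
Y_{\beta_p+s-1}(k-1)+\tau_\delta+\tau_\gamma=k\mu+\beta_p\tau_\delta+\xi_p=Y_{\beta_p}(k),
$$

which is at least its other term $Y_{\beta_p-1}(k)+\tau_\delta$.

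Any other leg of group $a$ was in a group of index at most $a$ in step $k-1$. By A2, its stance term is at most

$$
Y_a(k-1)+m\tau_\delta\le Y_{a-1}(k)+\tau_\delta.
$$

Thus (2) holds, and $t(2)=2\mu\otimes t(0)$. By (8), the eigenspace of $\Pi_2$ contains a polyhedron of ordinary dimension $r$. The max-plus span of fewer than $r$ finite vectors is a piecewise affine image of a space of smaller dimension, so it cannot contain this polyhedron. ∎

Define

$$
R=\begin{cases}\max\{1,\min\{q,q'\}\},&\text{if A2 holds,}\\ n,&\text{otherwise.}\end{cases}
$$

**Theorem 4.** *Every anchored schedule satisfying A3 has $\operatorname{rank}\Pi_N\le R$ for all $N\ge(R+1)m$. If it is periodic, its eigenvalue is unique and its eigenspace has dimension at most $R$. Dimension $R$ is attained by an anchored schedule of period two with the nominal times and exactly $m$ groups in each gait.*

*Proof.* Uniqueness of the eigenvalue follows from irreducibility. If A2 fails, the upper bounds are trivial, and a constant schedule attains dimension $n$ by Corollary 1.

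Assume A2. If $c=0$, use Lemma 5.1. If $c=1$, then $q=R=1$ and Lemma 5.2 applies. If $c\ge2$, then $q,q'\ge1$, and we use Lemma 5.2 or 5.3 according to whether $R=q$ or $R=q'$. In every case the required number of steps is at most $(R+1)m$. Lemma 1 then bounds the dimension. It is attained by Lemma 6 if $R\ge2$, and by a constant schedule if $R=1$. ∎

### D. Uniqueness and loss of memory

Put

$$
\theta(n,m)=m+1-\max\left\{1,\left\lceil\frac{\min\{m,n-2\}}2\right\rceil\right\}.
$$

**Theorem 5.** *The following statements are equivalent.*

1. *Every periodic anchored schedule satisfying A3 has a unique eigenvector up to scaling.*
2. *For every anchored schedule satisfying A3, $\Pi_4$ has rank one.*
3. *$\tau_\gamma\le\theta(n,m)\,\tau_\delta$.*

*When they hold, $\Pi_3$ already has rank one, except possibly if $n=m+1=2s+2$.*

*Proof.* We have $R=1$ exactly when $s\ge1$ and either $2s\ge m$ or $2s\ge n-2$. Since $s=m+1-\lceil\tau_\gamma/\tau_\delta\rceil$, this is statement 3. Hence statements 1 and 3 are equivalent by Theorem 4. Statement 2 implies statement 1 by Lemma 1. It remains to assume $R=1$ and to find one node that lies on all crossings.

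If $2s\ge m$, then either $c=0$ or $q=1$, and Lemma 5 shows that $\Pi_3$ has rank one. Otherwise $2s+1\le m\le n\le2s+2$, so $c\ge s+1\ge2$. By (7), $a_k\ge s+1$ for $k<N$. Moreover, if the last group of step $k$ consists of the anchor alone, no stance arc leaves it, and so

$$
b_{k+1}\le c-1.\tag{9}
$$

Two cases remain.

i) $n=m$. All groups are single legs and $c\le s+2$. For $N=3$, (9) gives $b_2\le s+1\le a_2$. Every crossing thus visits the leg in group $s+1$ of step $2$.

ii) $n=m+1=2s+2$. Here $c=s+1$. For $N=4$, (7) gives $b_2\le s+1\le a_2$. If group $s+1$ of step $2$ is a single leg, every crossing visits it. If not, step $2$ has exactly $m$ groups and all the others, including the last, are single legs. Then (9) gives $b_3\le s<a_3$, and every crossing visits $y_s(3)$. ∎

Any tail of an anchored schedule is anchored. So under condition 3 and A3, a disturbance of the touchdown times leaves only a common shift four steps later.

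We have $\theta(n,m)=m$ exactly when $n\le4$ or $m\le2$. These are the only cases in which the condition A2 of [2] suffices under anchored switching. For $n\ge m+2$ the threshold is $\lfloor m/2\rfloor+1$.

With the nominal times, the motion after the transient has a closed form. Let $T(k)=\max_it_i(k)$ and $\omega_u(k)=\max\{0,\tau_\gamma-\sigma_u(k)\tau_\delta\}$.

**Corollary 2.** *Assume $\tau_\gamma\le\theta(n,m)\tau_\delta$ and exclude the case $n=m+1=2s+2$. For every anchored schedule with the nominal times and $m_k\ge m$, and for all $k\ge3$,*

$$
t_i(k)=T(k-1)+\pi_k(i)\tau_\delta+\max\{\omega_u(k):u=i\text{ or }\pi_k(u)<\pi_k(i)\}.\tag{10}
$$

*If the schedule has period $K$, its eigenvector is given by (10) at any multiple $k\ge3$ of $K$, and its eigenvalue is*

$$
\sum_{k=2}^{K+1}\Big(m_k\tau_\delta+\max_u\omega_u(k)\Big).
$$

*Proof.* Let $\sigma_u(k)\le c$ and $a=\pi_{k-1}(u)$, so that $a\ge s+1$. If $2s\ge m$, then $c\le s$, and no stance arc ends in a group of index at least $a$ in step $k-1$. In case i) above, no stance arc ends beyond group $s+1$, and $u$ is alone in its group. In both situations

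$$
t_u(k-1)=T(k-1)-(m_{k-1}-a)\tau_\delta.
$$

The stance term of $u$ is therefore $T(k-1)+\pi_k(u)\tau_\delta+\omega_u(k)$. For all other legs the stance term is redundant and $\omega_u(k)=0$. Since $y_0(k)=T(k-1)$, induction over the groups gives (10). The maximum over the last group gives $T(k)-T(k-1)=m_k\tau_\delta+\max_u\omega_u(k)$, which we sum over a period. ∎

### E. Examples

All examples use the nominal times, and $\xi$ is a free parameter.

*A2 does not suffice for a hexapod.* Let $\tau_\delta=1$ and $\tau_\gamma=3$. The gaits

$$
\{1,2\}\prec\{3,4\}\prec\{5,6\}\qquad\text{and}\qquad\{2,3\}\prec\{1,5\}\prec\{4,6\}
$$

both satisfy A2, so each alone has a unique steady state. Start from $t=(1,\xi,2,2+\xi,3+\xi,3+\xi)$ with $0\le\xi\le1$. The second gait maps $t$ to $(6,4+\xi,5,7+\xi,6+\xi,7+\xi)$, and the first maps this vector to $8\otimes t$. Alternating the gaits preserves $\xi$ forever.

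*Four steps can be necessary.* Let $n=6$, $m=5$, $\tau_\delta=1$, and $\tau_\gamma=4=\theta(6,5)$. Apply in turn

$$
\begin{gathered}
\{1\}\prec\{2\}\prec\{3\}\prec\{4\}\prec\{5,6\},\\
\{3\}\prec\{2\}\prec\{1,5\}\prec\{4\}\prec\{6\},\\
\{1,5\}\prec\{2\}\prec\{3\}\prec\{4\}\prec\{6\}
\end{gathered}
$$

to $t(0)=(-4,-3,-2,\xi-1,-9,-9)$, with $0\le\xi\le1$. Then

$$
t(1)=(0,1,2,3+\xi,4+\xi,4+\xi),\qquad t(2)=(8,7,6,9+\xi,8+\xi,10+\xi),
$$

and $t_5(3)-t_1(3)=\xi$. Hence $\Pi_3$ does not have rank one.

*Anchoring cannot be omitted.* Let $n\ge4$ and take any nominal times. In step $k$ use the gait with $n-1$ groups

$$
\{k+1\}\prec\{k+2,k+3\}\prec\{k+4\}\prec\dots\prec\{k+n\},
$$

with leg numbers taken modulo $n$. Put $v_1=0$, $v_2=\tau_\delta$, and $v_p=(p-2)\tau_\delta+\xi$ for $3\le p\le n$, where $0\le\xi\le\tau_\delta$. Then

$$
t_{k+p}(k)=k(\tau_\gamma+\tau_\delta)+v_p
$$

solves (2). Indeed, after subtracting $k(\tau_\gamma+\tau_\delta)$, the stance term is $v_{p+1}-\tau_\delta$ for $p<n$ and $-\tau_\delta$ for $p=n$. The other term is $-\tau_\gamma$ for $p=1$, $\tau_\delta$ for $p=2,3$, and $v_{p-1}+\tau_\delta$ for $p\ge4$. The larger of the two is always $v_p$. This schedule has period $n$, and its eigenvector is not unique for any choice of nominal times.

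## VI. Conclusions

For a fixed gait with positive, leg-dependent swing and stance times, the eigenvalue, all eigenvectors, and the coupling time have closed forms. For identical legs, the condition of [2] is necessary as well as sufficient for a unique eigenvector, while the coupling time is two even without it.

Persistent switching needs a different condition. Among anchored schedules whose times respect the nominal bounds, the largest eigenspace dimension is exactly $R$. Uniqueness for all of them is equivalent to $\tau_\gamma\le\theta(n,m)\tau_\delta$, and it then comes with loss of memory in four steps, a number that cannot be lowered in general.

We do not claim that the bound $(R+1)m$ in Theorem 4 is optimal. Further work could classify the unanchored schedules that synchronize, and treat gaits in which legs cycle at different rates.
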